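**A Short Proof of Convergence for Information-Theoretic Metric Learning**

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article gives a short, self-contained proof of the theorem of Choi, Min and Lee [5] that the Information-Theoretic Metric Learning (ITML) algorithm converges to the unique solution of its optimization problem. The constraints may be picked in any order, provided each is picked infinitely often. The proof consists of a rank-one computation, a bound on the multipliers, an algebraic identity, and a comparison of two cluster points. It uses no derivatives and quotes no convergence or duality theorem. Existence, uniqueness and strong duality follow from the same argument.

## 1 Introduction

Nearest-neighbor classification and clustering are only as good as the distance they are given. Metric learning fits this distance to the data, usually in the Mahalanobis form $\sqrt{(y-z)^TA(y-z)}$ with $A$ positive definite. Xing et al. [17] learned $A$ from pairs labeled similar or dissimilar, and Weinberger and Saul [16] learned it from a margin condition. The ITML method of Davis et al. [6] keeps $A$ close to a prior matrix in the LogDet divergence

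$$D_{ld}(A,B)=\operatorname{tr}(AB^{-1})-\log|AB^{-1}|-n,$$

where $n$ is the order of the matrices and $|\cdot|$ is the determinant.

The data of ITML are a symmetric $n\times n$ matrix $A_0\succ0$, thresholds $\xi^0\in(0,\infty)^m$, a weight $\gamma>0$, and $m$ pairs of distinct points. The $i$-th pair has difference vector $v_i\neq0$ and label $\delta_i=1$ (similar) or $\delta_i=-1$ (dissimilar). Let $S$ be the set of all $x=(A,\xi)$ with $A\succ0$ and $\xi\in(0,\infty)^m$. For $x=(A,\xi)$ and $y=(B,\zeta)$ in $S$, put

$$D(x,y)=D_{ld}(A,B)+\gamma D_{ld}(\operatorname{diag}\xi,\operatorname{diag}\zeta).$$

With $x^0=(A_0,\xi^0)$, the ITML problem is

$$\begin{array}{ll}\text{minimize}& f(x):=D(x,x^0),\qquad x\in S,\\[2pt] \text{subject to}& s_i(x):=\delta_i\,(\xi_i-v_i^TAv_i)\ge0,\qquad i=1,\dots,m.\end{array}\tag{1}$$

Admitting a singular $A$ or a zero $\xi_i$ changes nothing, since $f=+\infty$ there.

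The ITML algorithm is an instance of Bregman's method [3], which extends that of Hildreth [9]. Censor and Lent [4], Tseng and Bertsekas [15], and Luo and Tseng [13] proved general convergence theorems for such methods under almost cyclic orders. Kiwiel [11] treated free-steering orders, in which each constraint need only recur infinitely often. Matrix divergences were taken up in [7, 12], and an active-set variant in [14]. For ITML itself, Choi, Min and Lee [5, Theorem 4] obtained convergence by checking eight conditions on $D$ and then invoking Bregman's theorem.

Our purpose is to prove their theorem directly. Each step of the algorithm changes one multiplier and enforces the optimality condition for that constraint. Suppose that some of these conditions fail at a cluster point. We look back to the last time one of the failing constraints was picked. This produces a second cluster point, at which one of the failing conditions holds. An algebraic identity then shows that the two cluster points are equal.

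Section 2 states the algorithm, and Section 3 contains the whole proof. Section 4 compares it with earlier proofs and identifies the ideas it borrows.

## 2 Bregman Iteration

The algorithm maintains a point $x=(A,\xi)$ and multipliers $\lambda\in\mathbb R^m$, starting from $x^0$ and $\lambda^0=0$. Put $\theta=\gamma/(1+\gamma)$. Step $k\ge1$ picks an index $i=i_k$, computes

$$p=v_i^TAv_i,\qquad \rho=\theta\,\delta_i\Big(\frac1p-\frac1{\xi_i}\Big),\qquad \alpha=\min(\lambda_i,\rho),$$

and makes the update

$$A^+=A+\frac{\delta_i\alpha}{1-\delta_i\alpha p}\,Av_iv_i^TA,\qquad \xi_i^+=\frac{\gamma\xi_i}{\gamma+\delta_i\alpha\xi_i},\qquad \lambda_i^+=\lambda_i-\alpha.\tag{2}$$

The other entries of $\xi$ and $\lambda$ are unchanged. The result of step $k$ is denoted by $(x^k,\lambda^k)$. This is the corrected ITML algorithm of [5]; see Section 3.4.

We shall describe the iterates by their multipliers alone. Define

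$$M(\lambda)=A_0^{-1}+\sum_{i=1}^m\delta_i\lambda_i\,v_iv_i^T,\qquad \eta_i(\lambda)=\frac1{\xi_i^0}-\frac{\delta_i\lambda_i}{\gamma}.$$

Let $\Lambda$ be the set of $\lambda\in[0,\infty)^m$ such that $M(\lambda)\succ0$ and every $\eta_i(\lambda)>0$. For $\lambda\in\Lambda$, put

$$x(\lambda)=\Big(M(\lambda)^{-1},\ \big(1/\eta_i(\lambda)\big)_{i=1}^m\Big),\qquad g(\lambda)=\log|A_0M(\lambda)|+\gamma\sum_{i=1}^m\log\big(\xi_i^0\,\eta_i(\lambda)\big).$$

Both maps are continuous on $\Lambda$, with $x(0)=x^0$ and $g(0)=0$. The map $\lambda\mapsto x(\lambda)$ is injective, because $\eta_i(\lambda)$ determines $\lambda_i$.

We say that the index $i$ is *settled* at $\lambda\in\Lambda$ if

$$\min\big(\lambda_i,\ s_i(x(\lambda))\big)=0.\tag{3}$$

In other words, $x(\lambda)$ satisfies the $i$-th constraint, and $\lambda_i\,s_i(x(\lambda))=0$.

## 3 Mathematical analysis of ITML

The analysis has three parts. We first describe one step and find a compact set for the multipliers. We then derive the duality identity, and finally prove convergence.

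### 3.1 Well-posedness of the iteration

**Lemma 1.** *Let $\lambda\in\Lambda$ and $x=x(\lambda)$. For any index $i$, the update (2) is defined, $\lambda^+\in\Lambda$, $x^+=x(\lambda^+)$, and $i$ is settled at $\lambda^+$.*

*Proof.* The affine functions $a(t)=1/p-\delta_it$ and $b(t)=1/\xi_i+\delta_it/\gamma$ satisfy

$$\theta\,\delta_i\big(a(t)-b(t)\big)=\rho-t,\qquad a(t)+\gamma b(t)=\frac1p+\frac\gamma{\xi_i}>0.$$

At $t=\rho$ they are therefore equal and positive. They are also positive at $t=0$. Since $\lambda_i\ge0$, the number $\alpha$ lies between $0$ and $\rho$, so $a(\alpha),b(\alpha)>0$. Thus the denominators in (2), which are $p\,a(\alpha)$ and $\gamma\xi_i\,b(\alpha)$, are positive.

We have $\lambda_i^+\ge0$ and $\eta_i(\lambda^+)=b(\alpha)=1/\xi_i^+$. With $w=A^{1/2}v_i$,

$$M(\lambda^+)=A^{-1}-\delta_i\alpha\,v_iv_i^T=A^{-1/2}\big(I-\delta_i\alpha\,ww^T\big)A^{-1/2}.$$

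This matrix is positive definite because $1-\delta_i\alpha\|w\|^2=p\,a(\alpha)>0$. Multiplying out shows that its inverse is $A^+$ (the Sherman–Morrison formula). Hence $\lambda^+\in\Lambda$ and $x^+=x(\lambda^+)$.

Finally, $v_i^TA^+v_i=p/(1-\delta_i\alpha p)=1/a(\alpha)$, so

$$s_i(x^+)=\delta_i\Big(\frac1{b(\alpha)}-\frac1{a(\alpha)}\Big)=\frac{\rho-\alpha}{\theta\,a(\alpha)\,b(\alpha)},\qquad \lambda_i^+=\lambda_i-\alpha.$$

Since $\alpha=\min(\lambda_i,\rho)$, both numbers are nonnegative and one of them is zero. □

**Lemma 2.** *The set $K=\{\lambda\in\Lambda: g(\lambda)\ge0\}$ is compact.*

*Proof.* Let $\lambda\in\Lambda$. If $\delta_i=1$, then $\eta_i(\lambda)>0$ gives $\lambda_i<\gamma/\xi_i^0$. If $\delta_i=-1$, then $v_i^TM(\lambda)v_i>0$ gives

$$\lambda_i\|v_i\|^4<v_i^TA_0^{-1}v_i+\sum_{j:\,\delta_j=1}\frac{\gamma}{\xi_j^0}\,(v_i^Tv_j)^2.$$

So $K$ is bounded. A limit $\lambda$ of points of $K$ satisfies $\lambda\ge0$, $M(\lambda)\succeq0$, $\eta_i(\lambda)\ge0$ for all $i$, and

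$$|A_0M(\lambda)|\,\prod_{i=1}^m\big(\xi_i^0\,\eta_i(\lambda)\big)^\gamma\ge1.$$

No factor can vanish, so $\lambda\in K$. □

### 3.2 Strong duality

We have $D_{ld}(A,B)=\sum_j(t_j-\log t_j-1)$, where the $t_j>0$ are the eigenvalues of $B^{-1/2}AB^{-1/2}$. Each term is nonnegative and vanishes only at $t_j=1$. Hence $D(x,y)\ge0$, with equality exactly when $x=y$.

For $x=(A,\xi)\in S$ and $\lambda\in\Lambda$, the definitions give

$$D(x,x(\lambda))-f(x)=\operatorname{tr}\big(A(M(\lambda)-A_0^{-1})\big)+\gamma\sum_i\xi_i\Big(\eta_i(\lambda)-\frac1{\xi_i^0}\Big)-g(\lambda).$$

The first two terms on the right add up to $-\sum_i\lambda_is_i(x)$. Therefore

$$f(x)=g(\lambda)+\sum_{i=1}^m\lambda_i\,s_i(x)+D(x,x(\lambda)).\tag{4}$$

**Lemma 3.** *Suppose that $\lambda,\mu\in\Lambda$ differ only in coordinates that are settled at $\mu$. Then $g(\lambda)\le g(\mu)$, with equality only if $\lambda=\mu$.*

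*Proof.* Write (4) at $x=x(\mu)$, once with multipliers $\lambda$ and once with $\mu$, and subtract:

$$g(\mu)-g(\lambda)=D(x(\mu),x(\lambda))+\sum_i(\lambda_i-\mu_i)\,s_i(x(\mu)).$$

If $\lambda_i\ne\mu_i$, then $i$ is settled at $\mu$, and the $i$-th summand equals $\lambda_is_i(x(\mu))\ge0$. So the right side is nonnegative. If it is zero, then $x(\mu)=x(\lambda)$, and hence $\mu=\lambda$. □

**Lemma 4.** *If every index is settled at $\mu\in\Lambda$, then $x(\mu)$ is the unique solution of (1), and $f(x(\mu))=g(\mu)$.*

*Proof.* By (3), $x(\mu)$ is feasible and $\sum_i\mu_is_i(x(\mu))=0$. So (4) gives $f(x(\mu))=g(\mu)$. For any other feasible $x$, it gives $f(x)\ge g(\mu)+D(x,x(\mu))>g(\mu)$. □

### 3.3 Convergence of Bregman iteration

**Theorem 1.** *Problem (1) has a unique solution $x^*$. If each index is picked infinitely often, then the ITML iterates $x^k=(A^k,\xi^k)$ converge to $x^*$.*

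*Proof.* Fix any such order. By Lemma 1 and induction, $\lambda^k\in\Lambda$, $x^k=x(\lambda^k)$, and $i_k$ is settled at $\lambda^k$. Since $\lambda^{k-1}$ and $\lambda^k$ differ only in coordinate $i_k$, Lemma 3 shows that $g(\lambda^k)$ is nondecreasing. It starts at $0$, so the sequence $(\lambda^k)$ stays in the compact set $K$. By monotonicity and continuity, $g$ takes the same value at all cluster points of $(\lambda^k)$.

Let $\mu$ be a cluster point, and let $U$ be the set of indices that are not settled at $\mu$. Suppose that $U\ne\emptyset$. For large $k$, let

$$\ell(k)=\max\{\ell\le k:\ i_\ell\in U\}.$$

Then $\lambda^{\ell(k)}$ and $\lambda^k$ agree on $U$. Also $\ell(k)\to\infty$, because the indices in $U$ are picked infinitely often. Choose a subsequence of $k$ along which

$$\lambda^k\to\mu,\qquad \lambda^{\ell(k)}\to\nu\in K,\qquad i_{\ell(k)}=j\in U\ \text{ is constant}.$$

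The cluster points $\nu$ and $\mu$ agree on $U$, and $g(\nu)=g(\mu)$. By Lemma 3, $\nu=\mu$. But $j$ is settled at each $\lambda^{\ell(k)}$ of the subsequence, and (3) passes to the limit. So $j$ is settled at $\mu$, which contradicts $j\in U$.

Thus every index is settled at every cluster point $\mu$, and there is at least one cluster point. By Lemma 4, problem (1) has a unique solution $x^*$, and $x(\mu)=x^*$ for each such $\mu$. Since $x(\cdot)$ is injective, $(\lambda^k)$ has exactly one cluster point $\lambda^*$ in the compact set $K$. Hence $\lambda^k\to\lambda^*$ and $x^k=x(\lambda^k)\to x^*$. □

The proof also gives strong duality. By (4), the Lagrangian $f(x)-\sum_i\lambda_i^*s_i(x)$ has minimum $g(\lambda^*)$ over $S$, and by Lemma 4 this equals $f(x^*)$.

### 3.4 Remarks on the ITML algorithm

Theorem 1 is Theorem 4 of [5], and (1) is the problem numbered (2) there. Two points about the statement need comment.

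*The order of the constraints.* The algorithm in [5] does not specify an order, but some condition is necessary. If $x^0$ satisfies one constraint and violates another, and only the first is ever picked, then the iteration never moves. Our condition covers cyclic and almost cyclic orders. With probability one, it also covers independent uniform sampling.

*The update.* Our $\alpha$ is the corrected step size of [5, Figure 1]. In the version of [5] that we follow, line 3.5 of that figure has $\gamma\alpha$ where (2) has the numerator $\delta_i\alpha$. This is a misprint: the rank-one formulas in Theorem 3 and Lemma 13 of [5] have the form (2), up to the sign convention for the multiplier. The update (2), including the corrected step size, also appears in kernel form in Jain et al. [10, Algorithm 1].

## 4 Comparison with earlier proofs

The analysis in [5] runs through twelve lemmas. It draws on existence and saddle-point results from convex analysis, and it follows eigenvalues and eigenvectors along sequences to check Bregman's conditions. The convergence argument itself is then imported from [3]. Section 3 replaces both the verification and the imported theorem.

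The shortest alternative we know is to recognize (2) as exact coordinate ascent on the dual function and to apply the textbook theorem on that method [2, Section 2.7]. That route still needs the content of Lemmas 1 and 2, the computation of the dual function, and the recovery of the primal solution. In addition, it needs differentiability and coordinatewise strict concavity of $g$. The proof of the quoted theorem then shows that consecutive iterates approach each other and carries optimality around a full cycle. Here Lemma 3 and the second paragraph of the proof of Theorem 1 replace these additional steps. We never need to show that $\lambda^k-\lambda^{k-1}\to0$, and the restriction to cyclic order disappears. The general theories in [11, 13, 15] cover much wider classes of objectives. To use one of them for ITML, one must check its hypotheses and rely on its proof.

Several ingredients of our proof are borrowed.

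- Describing the iterates by their multipliers, and the monotonicity of the dual value, go back to Hildreth [9] and Bregman [3]. Identity (4) is the usual relation between a Lagrangian and a Bregman distance, and Lemma 3 for a single coordinate is the classical ascent property.
- The rank-one form of the LogDet step and its preservation of positive definiteness are known from [6, 12].
- Separating the indices that are satisfied at a cluster point from those that are not is a familiar device for unrestricted products of projections and paracontractions [1, 8]. In its usual form, one moves forward to the next unsatisfied index and uses monotonicity of the distance to the cluster point.
- Convergence of dual coordinate ascent under free-steering orders was established in a general setting by Kiwiel [11], which is the closest earlier work in this respect. We claim no novelty for allowing such orders, and we have not excluded that a backward choice like $\ell(k)$ occurs in that literature.

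Our contribution is the reduction of the ITML theorem to the argument of Section 3. Two features keep it short. Positivity alone bounds the multipliers, so no coercivity estimate or constraint qualification is needed. Looking backward lands on an iterate at which the offending index is exactly settled, so no estimate on the size of a step is needed.

## 5 Conclusion

We have proved from first principles that ITML converges to the unique optimum, for every $\gamma>0$ and every order that picks each constraint infinitely often. The same argument gives existence and uniqueness of the optimum, convergence of the multipliers, and strong duality.

## References

[1] Heinz H. Bauschke and Jonathan M. Borwein. Legendre functions and the method of random Bregman projections. *Journal of Convex Analysis*, 4(1):27–67, 1997.

[2] Dimitri P. Bertsekas. *Nonlinear Programming*, second edition. Athena Scientific, 1999.

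[3] Lev M. Bregman. The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming. *USSR Computational Mathematics and Mathematical Physics*, 7(3):200–217, 1967.

[4] Yair Censor and Arnold Lent. An iterative row-action method for interval convex programming. *Journal of Optimization Theory and Applications*, 34(3):321–353, 1981.

[5] Jooyeon Choi, Chohong Min, and Byungjoon Lee. Mathematical analysis on information-theoretic metric learning with application to supervised learning. *IEEE Access*, 7:121998–122005, 2019. Numbering follows the manuscript of December 27, 2018.

[6] Jason V. Davis, Brian Kulis, Prateek Jain, Suvrit Sra, and Inderjit S. Dhillon. Information-theoretic metric learning. In *Proceedings of the 24th International Conference on Machine Learning*, pages 209–216, 2007.

[7] Inderjit S. Dhillon and Joel A. Tropp. Matrix nearness problems with Bregman divergences. *SIAM Journal on Matrix Analysis and Applications*, 29(4):1120–1146, 2007.

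[8] Ludwig Elsner, Israel Koltracht, and Michael Neumann. Convergence of sequential and asynchronous nonlinear paracontractions. *Numerische Mathematik*, 62:305–319, 1992.

[9] Clifford Hildreth. A quadratic programming procedure. *Naval Research Logistics Quarterly*, 4:79–85, 1957.

[10] Prateek Jain, Brian Kulis, Jason V. Davis, and Inderjit S. Dhillon. Metric and kernel learning using a linear transformation. arXiv:0910.5932, 2009.

[11] Krzysztof C. Kiwiel. Free-steering relaxation methods for problems with strictly convex costs and linear constraints. *Mathematics of Operations Research*, 22(2):326–349, 1997.

[12] Brian Kulis, Mátyás A. Sustik, and Inderjit S. Dhillon. Low-rank kernel learning with Bregman matrix divergences. *Journal of Machine Learning Research*, 10:341–376, 2009.

[13] Zhi-Quan Luo and Paul Tseng. On the convergence of the coordinate descent method for convex differentiable minimization. *Journal of Optimization Theory and Applications*, 72(1):7–35, 1992.

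[14] Rishi Sonthalia and Anna C. Gilbert. Project and Forget: solving large-scale metric constrained problems. arXiv:2005.03853, 2020.

[15] Paul Tseng and Dimitri P. Bertsekas. Relaxation methods for problems with strictly convex costs and linear constraints. *Mathematics of Operations Research*, 16(3):462–481, 1991.

[16] Kilian Q. Weinberger and Lawrence K. Saul. Distance metric learning for large margin nearest neighbor classification. *Journal of Machine Learning Research*, 10:207–244, 2009.

[17] Eric P. Xing, Andrew Y. Ng, Michael I. Jordan, and Stuart Russell. Distance metric learning with application to clustering with side-information. In *Advances in Neural Information Processing Systems*, pages 521–528, 2003.
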